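# A Short Convergence Proof for Fractional-Order Stochastic Gradient Descent on Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional-order stochastic gradient descent (FOSGD) scales each step by a power of the previous displacement. The variant 2SEDFOSGD of Partohaghighi, Marcia and Chen selects that power through the Two-Scale Effective Dimension (2SED). Their main theorem states that learning rates $\mu_0t^{-\rho}$, $1/2<\rho<1$, give the stationarity rate $O(T^{-(1-\rho)})$ on smooth non-convex objectives. We prove it with one scalar inequality and one telescoping sum. Adding the squared displacement to the objective removes the need to bound either the displacements or the 2SED. The proof requires only bounded noise variance and allows every $\mu_0>0$. As in the original analysis, the fractional order is fixed before the current stochastic gradient is drawn. An example shows that the theorem is false without this convention.

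## I. Introduction

Stochastic gradient descent (SGD) on a smooth objective has a well-known analysis: bound the expected decrease in one step, then sum over the steps [1]. Wang et al. [2] extend it to random preconditioners that depend on the past and have their spectrum in a fixed positive interval. Li and Orabona [3, Lemma 3] record the summed inequality for general past-dependent step sizes, where it remains to control the squared lengths of the steps.

Fractional methods add a feedback loop. In FOSGD [4], a long step enlarges the next step size, so under unbounded noise the preconditioner is unbounded and [2] does not apply. The 2SEDFOSGD method [5] also varies the exponent across layers and iterations, using the 2SED of Datres et al. [6].

The non-convex analysis in [5] has four stages: a uniform bound on the displacements, a spectral bound on the 2SED, a descent lemma for small $\mu_0$, and a weighted summation. The first stage treats a second-moment bound on the stochastic gradient as an almost sure bound. This does not follow from the assumptions, and Gaussian noise already makes the displacements unbounded. The convex companion paper [7] takes the same route and assumes the almost sure bound. A later federated method [8] has a stationarity result for a fixed order. We know of no other proof of the theorem of [5].

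We avoid the uniform bound by following the energy
$$f(\theta_t)+\|\theta_t-\theta_{t-1}\|^2 .$$
The feedback costs only $O(\mu_t^2)$ times the previous squared displacement, so the second term of the energy eventually absorbs it. Energies of this form are standard for heavy-ball methods [9], [10], and the descent computation is that of [1]–[3]. Our contribution is to observe that together they replace all four stages. No eigenvalue estimate, stopping time or martingale convergence theorem enters the proof.

Section II recalls the 2SED, and Section III states the algorithm. Section IV contains the complete proof. Section V shows that the sampling convention is needed, and Section VI concludes.

## II. The Two-Scale Effective Dimension

**Definition 1 (2SED [6], in the form used in [5]).** Let $\widehat F$ be the normalized Fisher matrix of a layer with $n$ parameters. Given $\zeta\in[0,1)$, $\varepsilon\in(0,1)$ and $\xi>0$, the 2SED of the layer is
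$$
\zeta n+(1-\zeta)\,\frac{\log \mathbb E_\vartheta\det\bigl(I_n+\varepsilon^{-\xi}\widehat F(\vartheta)^{1/2}\bigr)}{|\log\varepsilon^{\xi}|}. \tag{1}
$$

We write $D_t^j$ for its value in layer $j$ at iteration $t$. It is nonnegative because $\widehat F$ is positive semidefinite. The convergence proof needs nothing else about this formula.

## III. The 2SEDFOSGD Algorithm

Split $\theta\in\mathbb R^d$ into $m$ layers $\theta^1,\dots,\theta^m$. Let $g_t$ be the stochastic gradient at $\theta_t$, and let $s_t=\theta_t-\theta_{t-1}$. Starting from a fixed $\theta_0$, the algorithm sets $\theta_1=\theta_0-\mu_0g_0$. For $t\ge1$ it sets
$$
s_{t+1}^j=-\eta_t^j\,g_t^j,\qquad 
\eta_t^j=\mu_t\,\frac{(\|s_t^j\|+\delta)^{1-\alpha_t^j}}{\Gamma(2-\alpha_t^j)}, \tag{2}
$$
where $\delta>0$ and
$$
\alpha_t^j=\alpha_0-\beta\,D_t^j/d_{\max}. \tag{3}
$$
Here $d_{\max}$ is the largest 2SED observed. The parameters are required in [5] to keep $\alpha_t^j$ in $(0,1]$. Since $0\le D_t^j/d_{\max}\le1$, any $0<\beta<\alpha_0\le1$ does so.

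## IV. Convergence Analysis in the Non-Convex Case

### A. Definitions and Assumptions

Let $\mathcal F_t$ be the information available just before $g_t$ is drawn, including $\theta_0,\dots,\theta_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**a) Objective.** The gradient of $f$ is $L$-Lipschitz, $\|\nabla f\|\le G$, and $f\ge f_{\min}>-\infty$.

**b) Stochastic gradients.** For all $t$ and $j$, we have $\mathbb E_tg_t=\nabla f(\theta_t)$ and $\mathbb E_t\|g_t^j-\nabla^jf(\theta_t)\|^2\le\sigma^2$. Hence
$$\mathbb E_t\|g_t\|^2\le M:=G^2+m\sigma^2 .$$

**c) Fractional orders.** Each $\alpha_t^j$ lies in $[0,1]$ and is $\mathcal F_t$-measurable. Thus $\eta_t^j$ is $\mathcal F_t$-measurable too.

**d) Learning rates.** $\mu_t=\mu_0t^{-\rho}$, with $\mu_0>0$ and $1/2<\rho<1$.

All of these are used in [5]. The lower bound on $f$ appears there in the proof of the main theorem. Measurability is used in the descent lemma, when $\eta_t^j$ is taken outside the conditional expectation. It is automatic if the values (1) are deterministic or the gradients are exact. It also holds, with $d_{\max}$ the running maximum, if the Fisher matrix is computed from the iterates, from earlier gradients, or from an independent batch.

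### B. A Step-Size Lemma

**Lemma 1 (Effective Step Size).** With $a=\frac12\min(1,\delta)$,
$$a\mu_t\le\eta_t^j\le2\mu_t\,(1+\delta+\|s_t\|).$$

*Proof.* For $x>0$ and $p\in[0,1]$, the number $x^p$ lies between $1$ and $x$, so
$$\min(1,x)\le x^p\le1+x .$$
Integrating against $e^{-x}\,dx$ on $(0,\infty)$ gives $\frac12<1-e^{-1}\le\Gamma(1+p)\le2$. Insert both estimates in (2), with $p=1-\alpha_t^j$ and $x=\|s_t^j\|+\delta$. ∎

### C. The Main Theorem

**Theorem 2 (Non-Convex Convergence Rate).** Under a)–d),
$$\min_{1\le t\le T}\mathbb E\|\nabla f(\theta_t)\|^2=O\bigl(1/T^{1-\rho}\bigr).$$

*Proof.* Put
$$A_t=\mathbb E\|\nabla f(\theta_t)\|^2,\qquad V_t=\mathbb E\bigl[f(\theta_t)-f_{\min}+\|s_t\|^2\bigr]\ge0 .$$
The upper bound of Lemma 1 gives $\mathbb E_t\|s_{t+1}\|^2\le4M\mu_t^2(1+\delta+\|s_t\|)^2$. With $K=4M(2+L)(1+\delta)^2$, it follows that
$$
\bigl(1+\tfrac L2\bigr)\,\mathbb E\|s_{t+1}\|^2\le K\mu_t^2\,\bigl(1+\mathbb E\|s_t\|^2\bigr). \tag{4}
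$$
As $\mathbb E\|s_1\|^2\le\mu_0^2M$, every $s_t$ is square integrable. Since $f$ is Lipschitz, every $V_t$ is finite.

The lower bound of Lemma 1 gives
$$
\mathbb E_t\langle\nabla f(\theta_t),s_{t+1}\rangle=-\sum_{j}\eta_t^j\|\nabla^jf(\theta_t)\|^2\le-a\mu_t\|\nabla f(\theta_t)\|^2. \tag{5}
$$

By smoothness, $f(\theta_{t+1})\le f(\theta_t)+\langle\nabla f(\theta_t),s_{t+1}\rangle+\frac L2\|s_{t+1}\|^2$. Add $\|s_{t+1}\|^2-f_{\min}$ to both sides, take expectations, and apply (4) and (5):
$$
V_{t+1}\le V_t-a\mu_tA_t+K\mu_t^2-(1-K\mu_t^2)\,\mathbb E\|s_t\|^2 .
$$
Choose $t_0$ with $K\mu_{t_0}^2\le1$. For $t\ge t_0$ the last term can be dropped, and telescoping yields
$$
a\sum_{t\ge t_0}\mu_tA_t\le V_{t_0}+K\sum_{t\ge t_0}\mu_t^2<\infty,
$$
because $2\rho>1$. Thus $S=\sum_{t\ge1}\mu_tA_t$ is finite. Since $\mu_t$ decreases,
$$
\min_{1\le t\le T}A_t\le\frac{S}{T\mu_T}=\frac{S}{\mu_0\,T^{1-\rho}}. \qquad ∎
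$$

*Remark 1.* Summing only over $T/2<t\le T$ in the last step replaces $S$ by $2\sum_{t>T/2}\mu_tA_t$, which tends to zero. The rate is therefore $o(1/T^{1-\rho})$. Almost sure refinements of this kind are known for ordinary SGD [11].

*Remark 2.* The pseudocode in [5] writes $|s_t^j|$ in place of $\|s_t^j\|$, which may be read coordinatewise. Lemma 1 then holds for each coordinate's step size. The proof is unchanged, with the sum in (5) taken over coordinates.

## V. An Example: Reusing the Current Sample

The 2SED lemma of [5] approximates the Fisher matrix by a moving average of gradient outer products that includes the current gradient. Suppose this average is inserted in (1) along the sample path, with no outer expectation, and the same $g_t$ is used in (2). The order then depends on $g_t$, and c) fails. Li and Orabona [3, Example 1] showed that such dependence can reverse the expected direction of an AdaGrad step. Here it can prevent convergence, so the theorem has no proof under this reading. Section IV does not depend on what follows.

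**Proposition 3 (Failure under Sample Reuse).** For this variant there is a one-dimensional problem satisfying a), with bounded unbiased stochastic gradients and orders in $[\frac12,1]$, such that
$$\inf_{t\ge1}\mathbb E\,f'(\theta_t)^2>0$$
for all sufficiently small $\delta>0$ and every schedule d).

*Proof.* Take any $f$ satisfying a), convex or not, with $0<f'\le1$ and $f'(\theta)\to1$ as $\theta\to+\infty$. One choice is $\log(1+e^\theta)$. Let the $U_t$ be independent and uniform on $[0,1]$. Set $g_t=3$ if $U_t\le(1+f'(\theta_t))/4$, and $g_t=-1$ otherwise. Given the earlier samples, $g_t$ has mean $f'(\theta_t)$.

Use the moving average $F_t=\frac19F_{t-1}+\frac89g_t^2$ with $F_0=0$. Take $\zeta=0$, $\xi=\alpha_0=1$ and $\varepsilon=\beta=\frac12$. Then
$$D_t=\log_2\bigl(1+2\sqrt{F_t}\bigr),\qquad 1-\alpha_t=\frac{D_t}{2d_{\max}} .$$
If $g_t=3$, then $8\le F_t\le9$ and $2.7\le D_t\le3$. If $g_t=-1$, then $F_t<2$ and $D_t<2$.

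Almost surely $U_t\le\frac14$ for some $t\ge1$, and from then on $2.7\le d_{\max}\le3$. Hence, for large $t$, we have $1-\alpha_t\ge0.45$ when $g_t=3$ and $1-\alpha_t\le0.4$ when $g_t=-1$.

Lemma 1 holds on every sample path and gives $|s_{t+1}|\le6\mu_t(1+\delta+|s_t|)$. As $\mu_t\to0$, the sequence $s_t$ is bounded and then tends to zero. So eventually $|s_t|\le\delta$. For $\delta\le\frac12$ and large $t$, using $\frac12\le\Gamma(2-\alpha_t)\le2$, we obtain
$$
s_{t+1}\ge\begin{cases}-b\mu_t&\text{if }g_t=3,\\ \phantom{-}c\mu_t&\text{if }g_t=-1,\end{cases}
\qquad b=6(2\delta)^{0.45},\quad c=\tfrac12\delta^{0.4}.
$$
Take $\delta$ small enough that $c>b$.

Let $Y_t=c$ if $U_t>\frac12$, and $Y_t=-b$ otherwise. Since $U_t>\frac12$ forces $g_t=-1$, we have $s_{t+1}\ge\mu_tY_t$ for large $t$. The $Y_t$ are independent, identically distributed and bounded, with positive mean. The series $\sum\mu_t(Y_t-\mathbb EY_t)$ has summable variances, so it converges almost surely by Kolmogorov's criterion. Because $\sum\mu_t=\infty$, we get $\theta_t\to+\infty$ almost surely.

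By dominated convergence, $\mathbb Ef'(\theta_t)^2\to1$. Every term of this sequence is positive, so its infimum is positive. ∎

The example uses a very small $\delta$. It settles the scope of the theorem, but does not measure the bias at practical parameter values.

## VI. Conclusion and Further Questions

The non-convex rate of 2SEDFOSGD follows from two properties of its effective step size. It is at least a constant multiple of $\mu_t$, and it grows at most linearly in the previous displacement. One energy inequality turns these into the theorem, for any rule that picks orders in $[0,1]$ before the gradient is sampled. The argument uses second moments, so the $\alpha$-stable noise in the experiments of [5] lies outside both the original theorem and this proof. A guarantee in that setting is a natural next question.
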